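# What the Generalized Hessian Test Certifies without a Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $C^{1,1}$ data, positivity of the Cominetti–Correa second order derivative in every direction is sufficient for local optimality of a stationary point. We study the topological content of this test for $C^1$ functions on $\mathbb R^n$, $n\ge2$. At a critical point that passes it, one positive square splits off, and the set of such points has dimension at most $n-2$. Conversely, let a $C^{1,1}$ function pass the test at a critical point in just one direction. Near that point, every closed set of critical points of dimension at most $n-2$ can be made to pass the test in all directions by a continuous change of variables. The new gradient may be given any modulus of continuity weaker than Lipschitz. For unconstrained multiobjective problems we find, up to local homeomorphism, all the sets of points that can strictly dominate a stationary point passing the test.

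**Keywords.** Generalized second order conditions, multiobjective optimization, critical sets, topological equivalence.

## 1. Introduction and Formulation of the Problem

Many functions met in optimization have a continuous gradient and no Hessian. The derivative $F^{\circ\circ}$ of Cominetti and Correa [3] is defined for all of them, but the usual sufficient conditions built on it require the gradient to be Lipschitz.

Consider, near a point of $\mathbb R^n$, the problem

$$\text{minimize }(f_1(x),\dots,f_p(x))\quad\text{subject to }g_i(x)\le0,\ i=1,\dots,m.\tag{PF}$$

Let $\bar x$ be feasible, with multipliers $(\bar r,\bar v)\ge0$, $\bar r\neq0$. This means that $\bar v_ig_i(\bar x)=0$ and that $L=\sum\bar r_jf_j+\sum\bar v_ig_i$ has $\nabla L(\bar x)=0$. Dos Santos, Rojas-Medar and de Oliveira [11, Theorem 4.3] prove, for $C^{1,1}$ data, that $\bar x$ is locally weakly efficient if

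$$L''_-(\bar x;u):=-L^{\circ\circ}(\bar x;u,-u)>0\tag{1.1}$$

for all nonzero $u$ tangent to the feasible set. Their only example has the objectives $|x|^{3/2}$ and $|x-1|^{3/2}$. These are not $C^{1,1}$, and yet the conclusion is correct. We are led to ask what (1.1) certifies when the gradient is merely continuous.

Earlier work has concentrated on retaining sufficiency. Bednařík and Pastor [2] replace $C^{1,1}$ by a Lipschitz estimate at the point, Ivanov [9] uses Hadamard derivatives, and Tuyen et al. [12] add a first order hypothesis. Recent conditions for $C^{1,1}$ data are in An and Tuyen [1]. The closest negative result is due to Ginchev and Ivanov [6, Example 4]: with $C^1$ data, positive second derivatives along the rays issuing from a point do not give a strict minimizer of order two. Condition (1.1) is much stronger, since it means strong convexity on all nearby lines parallel to $u$. We know of no earlier topological description of the points that satisfy it.

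Call $x$ a *definite point* of a $C^1$ function $F$ if $\nabla F(x)=0$ and $F''_-(x;u)>0$ for all $u\ne0$. A $C^{1,1}$ function is strongly convex near a definite point, by compactness of the unit sphere. Such a point is then a strict local minimizer and an isolated critical point.

For $C^1$ functions and $n\ge2$, two restrictions survive: one positive square splits off, and the definite points form a set of dimension at most $n-2$ (Theorem 3.1). Our main result is a converse (Theorems 3.2 and 3.3). Near a critical point where a $C^{1,1}$ function satisfies (1.1) for a single $u$, dimension is the only obstruction to making a closed set of critical points definite by a homeomorphism. For instance, saddles of index $n-1$ can be definite. In $\mathbb R^3$, so can all the points of a circle, or of a Sierpiński carpet, of minimizers.

The proof iterates small corrections at rapidly decreasing scales, as in Nash [10]. Prescribing a gradient along a set by making the set wind is an idea found in Whitney [13] and in holonomic approximation [4]. Our radial deformations of boxes are modeled on Federer and Fleming [5].

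Section 2 contains auxiliary results, Section 3 treats scalar functions, and Section 4 returns to (PF).

## 2. Preliminaries

Throughout, $n\ge2$ and $d=n-1$. Points are written $x=(t,y)$ and directions $u=(a,b)$, both in $\mathbb R\times\mathbb R^d$. Smooth means $C^\infty$. A *change of variables* is a homeomorphism between neighborhoods of $0$ that fixes $0$. Dimension means topological dimension. It is a local invariant, and a subset of $\mathbb R^d$ has dimension $d$ exactly when it has an interior point [8, Chapter IV].

We fix a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\lambda)/\lambda\to\infty$ as $\lambda\downarrow0$. Put

$$\|v\|_\omega=\sup|v|+\sup|\nabla v|+\sup_{x\ne x'}\frac{|\nabla v(x)-\nabla v(x')|}{\omega(|x-x'|)}.$$

The class $C^{1,\omega}$ consists of the functions for which this norm is locally finite. Treating small and large $|x-x'|$ separately, one sees that

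$$v_k\to0\text{ in }C^1,\quad \sup_k\operatorname{Lip}\nabla v_k<\infty\quad\Longrightarrow\quad\|v_k\|_\omega\to0.\tag{2.1}$$

### 2.1. The generalized derivative and directional convexity

After a shift of the base point, the definition in [3] reads

$$F''_-(x;u)=\liminf_{z\to x,\ \lambda,\mu\downarrow0}\frac{F(z+(\lambda+\mu)u)-F(z+\lambda u)-F(z+\mu u)+F(z)}{\lambda\mu}.$$

We write "$\partial_u^2F\ge c$ on $U$" if $\lambda\mapsto F(z+\lambda u)-c\lambda^2/2$ is convex along every segment parallel to $u$ in the open set $U$. This property is local and passes to pointwise limits. For $C^{1,1}$ functions it is equivalent to the same inequality for the classical second derivative almost everywhere.

**Lemma 2.1.** *Let $F$ be continuous. Then $F''_-(x;u)>0$ if and only if $\partial_u^2F\ge c$ near $x$ for some $c>0$.*

*Proof.* Taking $\lambda=\mu$ gives local midpoint convexity, hence convexity. The converse holds because the increments of a convex function are nondecreasing. □

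The next lemma is an elementary form of the splitting lemma (compare [7]).

**Lemma 2.2.** *Let $F$ be $C^1$, with $\nabla F(0)=0$ and $F''_-(0;(1,0))>0$. There are a continuous function $\tau(y)$, a $C^1$ function $h(y)$ and a change of variables $\Psi$ such that*

$$F=G\circ\Psi,\qquad G(t,y)=t^2+h(y).$$

*The critical points of $F$ near $0$ lie on the graph of $\tau$ and correspond under $\Psi$ to those of $G$. If $F$ is $C^{1,1}$, so is $h$.*

*Proof.* On a small box we have $\partial_t^2F\ge c>0$, and $\partial_tF(\cdot,y)$ has a unique zero $\tau(y)$. The inequality

$$c\,|\tau(y)-\tau(y')|\le|\partial_tF(\tau(y),y')-\partial_tF(\tau(y),y)|$$

shows that $\tau$ is continuous, and Lipschitz when $\nabla F$ is. The minimum value $h(y)=F(\tau(y),y)$ has gradient $\nabla_yF(\tau(y),y)$. The map

$$\Psi(t,y)=\Big(\operatorname{sgn}(t-\tau(y))\sqrt{F(t,y)-h(y)},\ y\Big)$$

is continuous and injective, hence a change of variables. □

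### 2.2. Two auxiliary constructions

A bounded function cannot have its gradient everywhere close to a fixed unit vector. This becomes possible once a family of disjoint boxes is removed.

**Lemma 2.3.** *Let $\eta>0$ and let $e\in\mathbb R^d$ be a unit vector. There are a smooth function $\phi$ on $\mathbb R^d$, a closed box $Q$ centered at $0$ with nonempty interior, and a set $Z\subset\mathbb R^d$ such that:*

*(a) the boxes $z+\frac32Q$, $z\in Z$, are pairwise disjoint;*

*(b) $|\nabla\phi-e|\le\eta$ outside $Z+Q$;*

*(c) $\phi$, $\nabla\phi$ and $D^2\phi$ are bounded by a constant depending only on $\eta$ and $d$.*

*Proof.* By rotation, assume $e=e_d$, and write $y=(y',y_d)$. Take a smooth $\rho$ supported in $[-1,1]^{d-1}$ with $\sum_{k\in\mathbb Z^{d-1}}\rho(y'-k)=1$. (For $d=1$, take $\rho=1$.) Number the $N=4^{d-1}$ residue classes of $k$ modulo $4$ by $\nu(k)\in\{0,\dots,N-1\}$. Let $\zeta$ be smooth and $N$-periodic, with $\zeta'=1$ outside $N\mathbb Z+[-\frac14,\frac14]$. For $\delta>0$ set

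$$\phi(y)=\delta\sum_k\rho(y'-k)\,\zeta\big(y_d/\delta-\nu(k)\big),\qquad Q=[-1,1]^{d-1}\times[-\tfrac\delta4,\tfrac\delta4].$$

Let $Z$ consist of the points $(k,\delta(\nu(k)+Ni))$, $i\in\mathbb Z$.

Two points of $Z$ differ either by at least $\delta$ in the last coordinate or by at least $4$ in another one. This gives (a). Outside $Z+Q$ we have $\partial_d\phi=1$ and $\nabla_{y'}\phi=O(\delta)$. A small $\delta$ gives (b) and (c). □

**Lemma 2.4.** *Let $\tau$ be smooth on $\mathbb R^d$, let $s=t-\tau(y)$, and let $P\subset\{s=0\}$ be compact. Suppose that $F=Ks^2+h(y)$ on an open set $U\supset P$, and let $K'>K>0$ and $\varepsilon>0$. There is a smooth diffeomorphism $\Theta$, compactly supported in $U$ and fixing $P$, such that $F\circ\Theta=K's^2+h(y)$ near $P$ and*

$$\sup|\Theta-\mathrm{id}|+\|F\circ\Theta-F\|_\omega<\varepsilon,\qquad D^2(F\circ\Theta-F)\ge-\varepsilon I.$$

*Proof.* Take a smooth cutoff $0\le\beta\le1$, compactly supported in $U$ and equal to $1$ near $P$. Take a smooth even convex function $\zeta$, equal to $\lambda^2$ near $0$ and affine for $\lambda\ge1$. The function $v=(K'-K)\beta\,\delta^2\zeta(s/\delta)$ is $O(\delta)$ in $C^1$, and

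$$D^2v=(K'-K)\,\beta\,\zeta''(s/\delta)\,\nabla s\otimes\nabla s+O(\delta).$$

In the coordinates $(s,y)$, the function $q=s^2+v/K$ satisfies $q=\partial_sq=0$ at $s=0$, and $\partial_s^2q\ge1$ for small $\delta$. Hence $\Theta(s,y)=(\operatorname{sgn}(s)\sqrt q,\,y)$ is a smooth diffeomorphism supported in $\operatorname{supp}\beta$. It moves points by at most $\sqrt{v/K}$, and $F\circ\Theta=F+v$. Let $\delta\to0$ and use (2.1). □

## 3. Topological Conditions for Definite Points

We begin with what the test does imply.

**Theorem 3.1** (Necessary conditions). *Let $F$ be $C^1$ on an open subset of $\mathbb R^n$, $n\ge2$.*

*(i) Near a definite point, $F$ takes the form $t^2+h(y)$, with $h\in C^1$, in suitable continuous coordinates.*

*(ii) The set of definite points has dimension at most $n-2$.*

*Proof.* Part (i) is Lemma 2.2. That lemma also shows that, near a definite point, all definite points lie on the graph of a continuous function $\tau$. For (ii) it suffices to show that their projection to $\mathbb R^d$ contains no segment.

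Suppose that it contains $[y_0,y_0+b]$, with $b\ne0$, and put $a=\tau(y_0+b)-\tau(y_0)$. The function $\lambda\mapsto\tau(y_0+\lambda b)-\lambda a$ has equal values at $0$ and $1$. It therefore has an extremum at some $\lambda_0\in(0,1)$, and is injective on no neighborhood of $\lambda_0$.

Let $x_0$ be the definite point above $y_0+\lambda_0b$. Every neighborhood of $x_0$ contains two distinct critical points on a line parallel to $(a,b)$. This contradicts Lemma 2.1. □

For the converse, we repeatedly tilt the valley of the function $t^2+h(y)$ along the prescribed critical set.

**Definition 3.1.** *A pair $(F,P)$, with $F\in C^{1,1}(\mathbb R^n)$, has* slope $w\in\mathbb R^d$ up to $\gamma$ *if*

$$P=\{(\tau(y),y):y\in E\},\qquad F=K(t-\tau(y))^2+h(y)\ \text{ near }P,$$

*where $\tau$ is smooth on $\mathbb R^d$, $h\in C^1(\mathbb R^d)$, $K\ge\max\{1,\operatorname{Lip}\nabla h\}$, and $E$ is a compact nowhere dense set on which $\nabla h=0$ and $|\nabla\tau-w|<\gamma$.*

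The essential feature of the next lemma is that the step length $\varepsilon_0$ does not depend on the pair.

**Lemma 3.1.** *For each $\eta>0$ there is $\varepsilon_0=\varepsilon_0(\eta,d)>0$ with the following property. Let $(F,P)$ have slope $w$ up to $\gamma\le1$, let $0<|w'-w|\le\varepsilon_0$, and let $U$ be a sufficiently small open neighborhood of $P$. There are smooth diffeomorphisms $\Theta$, compactly supported in $U$ and with $\sup|\Theta-\mathrm{id}|+\|F\circ\Theta-F\|_\omega$ arbitrarily small, such that:*

*(a) $(F\circ\Theta,\Theta^{-1}(P))$ has slope $w'$ up to $\gamma+\eta|w'-w|$;*

*(b) $\partial_u^2(F\circ\Theta)\ge\frac14(a-\langle w,b\rangle)^2$ on $U$ whenever $|a-\langle w,b\rangle|\ge3|b|$.*

*Proof.* Put $\varepsilon=|w'-w|$ and $s=t-\tau(y)$. Maps will be written in the coordinates $(s,y)$, but $\partial_u$ always refers to straight lines in the coordinates $(t,y)$. Inequalities for second derivatives are understood almost everywhere.

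Let $U$ be bounded and so small that $F=Ks^2+h$, $|\nabla\tau-w|<1$ and $|s|\,\|D^2\tau\|\le\frac12$ on $U$. For $u$ as in (b), put $\sigma=\partial_us=a-\langle\nabla\tau,b\rangle$. On $U$ we have

$$|\sigma|\ge\tfrac23|a-\langle w,b\rangle|\ge2|b|,\qquad |u|\le C_w|\sigma|,$$

where $C_w$ depends only on $w$. Consequently

$$\partial_u^2(s^2)\ge2\sigma^2-|b|^2\ge\tfrac74\sigma^2,\qquad\partial_u^2F\ge\tfrac32K\sigma^2.\tag{3.1}$$

For (b) it is enough to obtain $\partial_u^2(F\circ\Theta)\ge\sigma^2$.

Take $\phi,Q,Z$ from Lemma 2.3 for $e=(w'-w)/\varepsilon$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\beta:\mathbb R^d\to[0,1]$ be a smooth cutoff, equal to $1$ near $E$, with $\{s=0,\ y\in\operatorname{supp}\beta\}\subset U$. It will be chosen in Step 3. Below, $r>0$ is small. The threshold for $r$ may depend on $\beta$, but the constants do not.

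*Step 1: tilting the valley.* Define

$$R=\varepsilon r\,\chi(s/r)\,\beta(y)\,\phi(y/r),\qquad S=s-R.$$

The function $R$ vanishes for $|s|\ge2r$. For small $r$,

$$|R|\le C_0\varepsilon r,\qquad|\partial_uR|\le C_0\varepsilon|\sigma|,\qquad|\partial_u^2R|\le C_0\varepsilon\sigma^2/r.$$

Here $C_0$ depends only on $\eta$ and $d$, because the terms containing $D^2\tau$ or derivatives of $\beta$ carry an extra factor $r$. Since $S^2-s^2=R^2-2sR$, we can fix $\varepsilon_0(\eta,d)$ so that, for small $r$,

$$|R|\le r/2,\qquad\partial_sS\ge\tfrac12,\qquad|\partial_u^2(S^2-s^2)|\le\tfrac14\sigma^2.\tag{3.2}$$

*Step 2: moving $E$ out of the boxes.* Select the finitely many $z\in Z$ for which $B_z=r(z+\frac32Q)$ meets $E$. As $E$ is nowhere dense, we can choose $c_z\in r(z+Q)\setminus E$.

Let $\psi$ be a product of one-variable cutoffs, equal to $1$ on $Q$, supported in the interior of $\frac32Q$, and nonincreasing along every ray starting in $Q$. For $0<\kappa<1$ put

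$$V(y)=(1-\kappa)\sum_{z\text{ selected}}\psi(y/r-z)\,(y-c_z).$$

For $0\le\theta\le1$, the map $\mathrm{id}-\theta V$ has the form $c_z+\mu(y)(y-c_z)$ on $B_z$, where $\mu\ge\kappa$ is nondecreasing along rays from $c_z$. It is therefore a diffeomorphism of $\mathbb R^d$ preserving each $B_z$.

On $r(z+Q)$, the map $\mathrm{id}-V$ is the homothety of center $c_z$ and ratio $\kappa$. Choose $\kappa$ so small that all these images miss $E$. Then

$$E'=(\mathrm{id}-V)^{-1}(E)\quad\text{is disjoint from }r(Z+Q).\tag{3.3}$$

However small $\kappa$ is, $\|D^kV\|\le Cr^{1-k}$ for $k=0,1,2$. Thus

$$Y=y-\chi(S/r)V(y)$$

satisfies $\|DY\|\le C$ and $\|D^2Y\|\le C/r$ on $U$. If $y$ is outside the selected boxes, then $Y=y$. Otherwise $y$ and $Y$ lie in a box of diameter $O(r)$ that contains a zero of $\nabla h$, so $\nabla h(y)$ and $\nabla h(Y)$ are $O(r)$. The chain rule gives

$$\|D^2(h\circ Y)\|\le C_1,\qquad h\circ Y-h=O(r)\text{ in }C^1,\tag{3.4}$$

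with $C_1$ independent of $\beta$, $r$ and $\kappa$. In the same way, after enlarging $C_1$, the function $\tilde h=h\circ(\mathrm{id}-V)$ has $\operatorname{Lip}\nabla\tilde h\le C_1$.

*Step 3: choice of the parameters.* Fix $K'>\max\{K,C_1,4C_1C_w^2\}$. Lemma 2.4 and (3.1) give a diffeomorphism $\Theta_1$ such that $F_1=F\circ\Theta_1$ satisfies $\partial_u^2F_1\ge\sigma^2$ on $U$, and $F_1=K's^2+h$ on an open set $U'$ with $P\subset U'\subset U$.

Now choose $\beta$ with $\{s=0,\ y\in\operatorname{supp}\beta\}\subset U'$, and then take $r$ small. The map $\Theta_2(s,y)=(S,Y)$ is the composition of the diffeomorphisms $(s,y)\mapsto(S,y)$ and $(S,y)\mapsto(S,Y)$. It is compactly supported in $U'$ and moves points by $O(r)$. Put $\Theta=\Theta_1\circ\Theta_2$.

On $U'$ we have $F\circ\Theta=K'S^2+h(Y)$. By (3.1), (3.2) and (3.4),

$$\partial_u^2(F\circ\Theta)\ge K'\big(\tfrac74-\tfrac14-\tfrac14\big)\sigma^2\ge\sigma^2.$$

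Off the support of $\Theta_2$ the function equals $F_1$. This proves (b). The difference $F\circ\Theta-F_1$ is $O(r)$ in $C^1$, and its second derivatives stay bounded as $r\to0$. The smallness assertion follows from (2.1) and Lemma 2.4.

Near $\{S=0\}$, both $\chi(s/r)$ and $\chi(S/r)$ equal $1$. Hence $\Theta^{-1}(P)$ is the graph over $E'$ of $\tilde\tau=\tau+\varepsilon r\beta\,\phi(\cdot/r)$, and near this set

$$F\circ\Theta=K'(t-\tilde\tau(y))^2+\tilde h(y).$$

The set $E'$ is compact and nowhere dense, and $\nabla\tilde h=0$ on it. It lies within $O(r)$ of $E$, so $\beta=1$ and $|\nabla\tau-w|<\gamma$ near $E'$. By (3.3) and Lemma 2.3(b), $|\nabla\tilde\tau-w'|<\gamma+\eta\varepsilon$ on $E'$. This proves (a). □

**Theorem 3.2** (Realization). *Let $h:\mathbb R^{n-1}\to\mathbb R$ have a Lipschitz gradient, let $E$ be a compact nowhere dense set of critical points of $h$, and let $G=t^2+h(y)$. For every $\delta>0$ there is a compactly supported homeomorphism $\Phi$ of $\mathbb R^n$ such that, with $F=G\circ\Phi$ and $P=\Phi^{-1}(\{0\}\times E)$:*

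*(i) $F\in C^{1,\omega}$ and $\sup|\Phi-\mathrm{id}|+\|F-G\|_\omega<\delta$;*

*(ii) $\Phi$ is a smooth local diffeomorphism outside $P$;*

*(iii) every point of $P$ is a definite point of $F$.*

*Proof.* Consider the curve

$$w(\theta)=(\theta,\theta^2,\dots,\theta^d).\tag{3.5}$$

For $b\ne0$, the polynomial $\langle w(\theta),b\rangle$ is nonconstant, so its absolute value tends to infinity with $\theta$.

Let $\ell_i$ be the length of the curve over $[i,i+1]$, $i\ge0$, and let $\eta_i=2^{-i-2}/\ell_i$. Divide this arc into finitely many pieces of length at most $\varepsilon_0(\eta_i,d)$. List all the division points in order as $w_0=0,w_1,w_2,\dots$

Lemma 2.4 gives a diffeomorphism $\Phi_0$ for which $F_0=G\circ\Phi_0$ and $P_0=\{0\}\times E$ have slope $0$ up to $\frac12$. Apply Lemma 3.1 repeatedly to pass from $w_j$ to $w_{j+1}$, using $\eta_i$ on the $i$-th arc. The accumulated error never exceeds $\frac12+\sum\eta_i\ell_i=1$. We obtain diffeomorphisms $\Theta_j$, compactly supported in neighborhoods $U_j$ of $P_j$, and we put

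$$\Phi_{j+1}=\Phi_j\circ\Theta_j,\qquad F_j=G\circ\Phi_j,\qquad P_j=\Phi_j^{-1}(\{0\}\times E).$$

We choose the neighborhoods so that $\overline{U}_{j+1}\subset U_j$ and $\Phi_j(U_j)$ lies within $2^{-j}$ of $\{0\}\times E$.

At each stage, the three quantities

$$\sup|\Phi_{j+1}-\Phi_j|,\qquad\sup|\Phi_{j+1}^{-1}-\Phi_j^{-1}|,\qquad\|F_{j+1}-F_j\|_\omega$$

can be made as small as we wish. We take their total sum, including the initial step, to be less than $\delta$. Then $\Phi_j$ and $\Phi_j^{-1}$ converge uniformly to mutually inverse continuous maps $\Phi$ and $\Phi^{-1}$, and (i) holds.

Since $\Phi=\Phi_j$ outside $U_j$, we have $\Phi(U_j)=\Phi_j(U_j)$. Hence $P=\bigcap U_j$, and (ii) follows. Each $x\in P$ is the limit of the points $\Phi_j^{-1}(\Phi(x))\in P_j$, at which $\nabla F_j=0$. Thus $\nabla F(x)=0$.

Finally, fix $u=(a,b)\ne0$. Whether or not $b=0$, there is $j_0$ such that

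$$|a-\langle w_j,b\rangle|\ge\max\{3|b|,|u|\}\qquad(j\ge j_0).$$

For these $j$, Lemma 3.1(b) gives $\partial_u^2F_{j+1}\ge|u|^2/4$ on $U_j$, while $F_{j+1}=F_j$ outside a compact subset of $U_j$. By induction, $\partial_u^2F_j\ge|u|^2/4$ on the fixed neighborhood $U_{j_0}$ of $P$ for all $j>j_0$. The inequality passes to $F$, and Lemma 2.1 gives (iii). □

**Theorem 3.3** (Characterization). *Let $G$ be $C^{1,1}$ near $0\in\mathbb R^n$, $n\ge2$, and let $\Sigma\ni0$ be a closed set of critical points of $G$. Assume that $G''_-(0;e)>0$ for one vector $e$. The following are equivalent:*

*(a) some neighborhood of $0$ in $\Sigma$ has dimension at most $n-2$;*

*(b) for some change of variables $\Phi$, the function $G\circ\Phi$ is $C^1$ and all points of $\Phi^{-1}(\Sigma)$ are definite;*

*(c) statement (b) holds with $G\circ\Phi\in C^{1,\omega}$, and with the critical points of $G\circ\Phi$ corresponding exactly to those of $G$.*

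*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 3.1.

Assume (a). A rotation and Lemma 2.2 reduce us to $G=t^2+h(y)$ with $h\in C^{1,1}$. A small compact neighborhood of $0$ in $\Sigma$ becomes $\{0\}\times E$, where $E$ has dimension less than $d$ and so is nowhere dense. Multiply $h$ by a cutoff equal to $1$ near $E$ and apply Theorem 3.2. A translation of the domain restores $\Phi(0)=0$. □

**Corollary 3.1.** *(i) Every nonempty compact nowhere dense set $E\subset\mathbb R^{n-1}$ is homeomorphic to the set of global minimizers of a $C^{1,\omega}$ function on $\mathbb R^n$ whose global minimizers are all definite. In particular, the bound $n-2$ in Theorem 3.1 is attained.*

*(ii) The critical points near $0$ of a quadratic form on $\mathbb R^n$ can all be made definite by a change of variables if and only if the form has a positive eigenvalue and rank at least two.*

*Proof.* For (i), apply Theorem 3.2 to a smooth $h\ge0$ that vanishes exactly on $E$ and is constant outside a compact set. For (ii), note that a local maximizer is never definite, so a positive eigenvalue is necessary. When there is one, apply Theorem 3.3 to the kernel. □

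## 4. Second Order Conditions for the Multiobjective Problem

In (PF) the change of variables should keep each objective and each constraint differentiable. At a single point, an explicit shear achieves this. We take $\bar x=0$ and discard the inactive constraints.

**Theorem 4.1.** *Let the data of (PF) be $C^{1,1}$, $n\ge2$, and let $(\bar r,\bar v)$ be multipliers at $0$. Suppose that (1.1) holds for one vector $e$ orthogonal to all $\nabla f_j(0)$ and $\nabla g_i(0)$. There is a change of variables $\Phi$ such that all $f_j\circ\Phi$ and $g_i\circ\Phi$ are $C^{1,\alpha}$ for every $\alpha\in(0,1)$, their gradients at $0$ are unchanged, and $0$ is a definite point of $L\circ\Phi$.*

*Proof.* We may assume $e=(1,0)$. Put $\Lambda=\log(1/|x|)$ and $\theta=\log\Lambda$. With $w$ as in (3.5), define

$$\xi(x)=\langle w(\theta),y\rangle,\qquad\Phi(x)=x+\xi(x)e,\qquad\Phi(0)=0.$$

As $x\to0$,

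$$|\Phi(x)|=O(\theta^d|x|),\qquad\nabla\xi=(0,w(\theta))+O(\theta^d/\Lambda),\qquad|x|\,\|D^2\xi\|=O(\theta^d/\Lambda).$$

In particular $\partial_t\xi\to0$. Thus $\Phi$ is continuous and injective near $0$, and is a local diffeomorphism off $0$.

Let $v$ be any $C^{1,1}$ function with $\partial_tv(0)=0$. Then $\partial_tv(\Phi(x))=O(\theta^d|x|)$, so

$$\nabla(v\circ\Phi)(x)=\nabla v(0)+O(\theta^{2d}|x|).$$

Moreover, almost everywhere,

$$\partial_u^2(v\circ\Phi)=D^2v(\Phi)[\tilde u,\tilde u]+O(\theta^{2d}/\Lambda)|u|^2,\qquad\tilde u=u+(\partial_u\xi)e.\tag{4.1}$$

The second derivatives of $v\circ\Phi$ are therefore $O(\theta^{2d})=O(|x|^{\alpha-1})$. Integration along segments gives $v\circ\Phi\in C^{1,\alpha}$. This applies to all the data.

For $v=L$, the Hessian is bounded and $D^2L[e,e]\ge c>0$ almost everywhere near $0$. Fix $u=(a,b)\neq0$. If $b\ne0$, then $|\partial_u\xi|\to\infty$, and the right side of (4.1) tends to $+\infty$. If $b=0$, then $\partial_u\xi\to0$, and the right side is at least $ca^2/2$ near $0$. In both cases $L\circ\Phi$ is uniformly strongly convex on the nearby lines parallel to $u$ that miss $0$. By continuity this also holds on the line through $0$, and Lemma 2.1 applies. □

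**Example 4.1.** Starting from $t^2-|y|^2$, we obtain

$$F(t,y)=(t+\theta y_1+\dots+\theta^{n-1}y_{n-1})^2-|y|^2,\qquad\theta=\log\log(1/|x|),\qquad F(0)=0.$$

The origin is a definite point of $F$ and its only critical point nearby. Topologically it is a saddle of index $n-1$.

We can now say exactly how far from weak efficiency a point satisfying (1.1) may be. Call two sets *equivalent* if a change of variables carries one onto the other near $0$. Call an open set *$p$-admissible* if it is equivalent to

$$\{x:f_j(x)<f_j(0),\ j=1,\dots,p\}$$

for some unconstrained problem with $C^1$ objectives such that $0$ is a definite point of $L$ for some multiplier. With $C^{1,1}$ objectives this set is empty near $0$, by [11].

**Theorem 4.2.** *Let $D\subset\mathbb R^n$ be open, $n\ge2$.*

*(i) $D$ is $1$-admissible if and only if it is equivalent to $\{|t|<\operatorname{dist}(y,A)\}$ for some closed set $A\subset\mathbb R^{n-1}$ containing $0$.*

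*(ii) For $p\ge2$, $D$ is $p$-admissible if and only if it is equivalent to an open set whose closure meets the $t$-axis at most at $0$.*

*In both cases the objectives can be taken $C^{1,\alpha}$ for all $\alpha\in(0,1)$, with a strictly positive multiplier.*

*Proof.* Let $\rho_1,\rho_2\ge0$ be continuous functions of $y$ with the same zero set. Then $\{|t|<\rho_1(y)\}$ and $\{|t|<\rho_2(y)\}$ are equivalent. To see this, map $[-\rho_1,\rho_1]$ linearly onto $[-\rho_2,\rho_2]$ for each $y$, and translate the two remaining half-lines. Points move by at most $|\rho_1-\rho_2|$, which ensures continuity over the common zero set. The same construction, applied radially in $y$, works for sets $\{|y|<\rho(t)\}$.

(i) Normalize $f_1(0)=0$. By Lemma 2.2, a $1$-admissible set is equivalent to $\{|t|<\sqrt{\max(-h(y),0)}\}$. This is equivalent to the stated set, with $A=\{h\ge0\}$ near $0$. Conversely, take a smooth $\varphi\ge0$ with zero set $A$ and apply Theorem 4.1 to $t^2-\varphi(y)$.

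(ii) Near a definite point $0$ we have $L>L(0)$ on the punctured $t$-axis, whereas $L\le L(0)$ on the closure of the dominating set. This proves necessity.

Conversely, suppose that $\overline D$ meets the axis at most at $0$. Then $\rho(t)=\min\{|t|,\operatorname{dist}((t,0),D)\}$ vanishes only at $0$, and $D$ misses $\{|y|<\rho(t)\}$. After a change of variables, $D$ misses $\{|y|<|t|\}$. Being open, it then lies in the set where $q=t^2-|y|^2$ is negative.

Take a smooth function $0\le\varphi<1$ that is positive exactly on $D$, and put

$$f_1=(1-\varphi)q,\qquad f_2=\dots=f_p=\frac{\varphi q}{p-1}.$$

These functions are all negative exactly on $D$, their gradients vanish at $0$, and their sum is $q$. Apply Theorem 4.1 with $\bar r=(1,\dots,1)$. □

We end with two questions that remain open. Theorem 3.1 produces a remainder $h$ of class $C^1$, whereas Theorem 3.2 starts from one of class $C^{1,1}$. This difference does not affect Theorems 3.3 and 4.2, but we have not determined which remainders of class $C^1$ can occur. Also, Theorem 3.3 is local. Along a large critical set the direction of convexity may turn, and it would be interesting to know what global obstructions this creates.
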